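# A Self-Terminating Distributed Solver for SDDM Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the nodes of a network can solve a system in a symmetric diagonally dominant M-matrix at the accelerated rate, and each stop on its own, when none of them knows the condition number $\kappa$ or the number of nodes $n$. We give a deterministic synchronous solver, in exact arithmetic, whose only global input is the precision $\epsilon$. Its output is always $\epsilon$-close in the energy norm. The average node halts after $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds, whatever the size and diameter of the network, and the last node after $O(\sqrt\kappa\log(n\kappa/\epsilon))$ rounds. A message in round $T$ holds $O(\log T)$ numbers. For $\kappa\ge100$ and $n\ge\max\{\kappa,2\sqrt\kappa\ln(1/\epsilon)\}$, we prove worst-case lower bounds of $\Omega(\sqrt\kappa\log(1/\epsilon))$ for the average node and $\Omega(\sqrt\kappa\log(n/\epsilon))$ for the last. The main tool is a local energy inequality for Nesterov's method with iterates clipped to $[0,1]$.

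## 1. Introduction

Linear systems in symmetric diagonally dominant M-matrices (SDDM) arise in elliptic equations, network flows and learning on graphs. Spielman and Teng [1] solved them in nearly linear time, and Peng and Spielman [2] did so in polylogarithmic depth using approximate inverse chains.

In the distributed setting, each node holds one equation and must find one unknown. Tutunov, Bou Ammar and Jadbabaie [3] implemented an inverse chain with $R$-hop communication, in time linear in $\kappa$. Chebyshev iteration [4] needs only $O(\sqrt\kappa\log(1/\epsilon))$ rounds. Both methods must be given a bound on $\kappa$, which tells the nodes when to stop. As noted in [3], the usual alternative of monitoring a weighted norm is hard to decentralize.

Existing ways around this difficulty involve the whole network. Classical termination detection [5] collects reports from all nodes. The certificates of He, Bian and Jaggi [6] are evaluated locally, but guarantee accuracy only once every node is known to have passed. The Laplacian solvers of [7, 8] avoid a polynomial dependence on $\kappa$, but aggregate globally. Each of these steps costs at least the diameter, which for an SDDM system can be of order $n$ even when $\kappa$ is constant.

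This leaves a basic question. *Can a node decide by itself that it has finished, and can it do so at the accelerated rate?* For problems such as coloring, global parameters can be removed by guessing them and checking the result locally [9], and the running time of an average node has been studied as well [10]. However, a relative error in the energy norm is not a locally checkable condition. We are not aware of earlier work on this question for SDDM systems.

**Contributions:** We give a solver in which the nodes know only their own equations and $\epsilon$, and halt individually. For every $T\ge C\sqrt\kappa\log(\kappa/\epsilon)$, at most an $e^{-cT/\sqrt\kappa}$ fraction of them is still running after round $T$ (Theorem 1). We show that this rate of decay is optimal (Theorem 2). Hence, in the parameter range stated in the abstract, not knowing $\kappa$ costs the last node $\Theta(\sqrt\kappa\log n)$ rounds on top of the order of the Chebyshev bound. It costs the average node at most $O(\sqrt\kappa\log\kappa)$. The new ingredient is Lemma 3, which shows that the convergence estimate of a clipped accelerated iteration survives multiplication by an *arbitrary* weight function.

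## 2. Problem Definition & Notation

We consider $Mx=b$, where $M\in\mathbb R^{n\times n}$ is SDDM: symmetric, positive definite and diagonally dominant, with non-positive off-diagonal entries. Put $d_v=M_{vv}$ and $w_{uv}=-M_{uv}$ for $u\ne v$, and let $D=\operatorname{diag}(d_v)$. The network $\mathbb G$ has node set $V$ and an edge $uv$ whenever $w_{uv}>0$.

We write $\|y\|_X^2=y^{\mathsf T}Xy$, and $\mathbb N_r(v)$ for the $r$-hop neighborhood of $v$. For $W\subseteq V$, the principal submatrix on $W$ is $M_W$, and $\operatorname{vol}(W)=\sum_{v\in W}d_v$. Vectors on $W$ are extended by zero, and $1_Wy$ is the restriction of $y$ to $W$. The letters $c,C$ denote positive absolute constants.

Let $\kappa=\lambda_{\max}(M)/\lambda_{\min}(M)$. Every $d_v$ lies between these two eigenvalues. Together with diagonal dominance, this gives

$$
D/\kappa\preceq M\preceq 2D,\qquad d_u\le\kappa\, d_v\quad\text{for all }u,v. \tag{1}
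$$

**Definition 1.** Let $x^\star=M^{-1}b$. A vector $\tilde x$ is *$\epsilon$-close* if $\|x^\star-\tilde x\|_M\le\epsilon\|x^\star\|_M$.

### 2.1. Problem Definition

Node $v$ is given $d_v$, $b_v$, the weights of its edges, and $\epsilon\in(0,\frac12]$. The nodes start together, exchange real numbers with their neighbors in synchronous rounds, and compute exactly. At the end of a round $T_v$ of its own choosing, node $v$ *halts*: it outputs $\tilde x_v$ and neither sends nor relays any further message.

**Definition 2.** A distributed algorithm is a *self-terminating solver* if, on every SDDM system, all nodes halt and their outputs form an $\epsilon$-close vector. A randomized solver must achieve this with probability at least $2/3$ on every system.

The **goal** is to make both the average and the maximum of the $T_v$ small.

## 3. Background

### 3.1. Chebyshev Iteration

Let $N$ be a symmetric matrix on a subset of $V$ whose off-diagonal nonzeros lie on edges of $\mathbb G$, and let $t,s$ be positive integers. We denote by $\mathrm{Cheb}(N,r,t,s)$ the result of $t(s+1)$ Chebyshev steps for $Ny=r$. The iteration starts at zero, is preconditioned by $D$, and is tuned to the interval $[1/(2t^2),2]$. Each step takes one round.

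**Lemma 1** ([4]). *If $D/(2t^2)\preceq N\preceq2D$, then $y=\mathrm{Cheb}(N,r,t,s)$ satisfies $\|y-N^{-1}r\|\le2^{-s}\|N^{-1}r\|$, both in $\|\cdot\|_D$ and in $\|\cdot\|_N$.*

### 3.2. The Clipped Accelerated Iteration

Let $U\subseteq V$, let $L$ be the weighted Laplacian of the subgraph induced by $U$, and let $g\ge0$ be any vector on $U$. Define

$$
Q(y)=y^{\mathsf T}Ly+\sum_{v\in U}g_vy_v^2 .
$$

Algorithm 1 applies Nesterov's method [11] to $Q$ on the box $[0,1]^U$, in the form due to Auslender and Teboulle [12] and Tseng [13]. Here $\operatorname{clip}$ is the projection onto $[0,1]$.

> **Algorithm 1:** $\mathrm{Relax}(U,g,z,t)$, for $z\in[0,1]^U$
>
> 1. Set $y_0=z_0=z$, $a_k=k/4$ and $\sigma_k=a_1+\dots+a_k=k(k+1)/8$.
> 2. **For** $k=1$ to $8t$:
>    - $p_k=(\sigma_{k-1}y_{k-1}+a_kz_{k-1})/\sigma_k$
>    - $[z_k]_v=\operatorname{clip}\big((d_v[z_{k-1}]_v-a_k[Lp_k]_v)/(d_v+a_kg_v)\big)$ for $v\in U$
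>    - $y_k=(\sigma_{k-1}y_{k-1}+a_kz_k)/\sigma_k$
> 3. **Return** $y_{8t}$.

Throughout, $\tau=\sigma_{8t}$, so that $8t^2\le\tau\le9t^2$. The standard guarantee is the following.

**Lemma 2** ([12, 13]). *Let $y=\mathrm{Relax}(U,g,z,t)$. For every $q\in[0,1]^U$,*

$$
\max\big\{\tau Q(y),\ \|y-q\|_D^2\big\}\le\|z-q\|_D^2+\tau Q(q).
$$

*Proof.* A proof is included in the Appendix. ∎

## 4. The Self-Terminating SDDM Solver

Our main result is the following theorem.

**Theorem 1.** *There is a deterministic self-terminating solver, using no identifiers and messages of $O(\log(T+1))$ numbers in round $T$, such that on every SDDM system*

$$
\#\{v:T_v>T\}\le n\,e^{-cT/\sqrt\kappa}\qquad\text{for all }T\ge C\sqrt\kappa\log(\kappa/\epsilon).
$$

*In particular,*

$$
\frac1n\sum_vT_v=O\Big(\sqrt\kappa\log\frac\kappa\epsilon\Big),\qquad \max_vT_v=O\Big(\sqrt\kappa\log\frac{n\kappa}\epsilon\Big).
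$$

The solver tries guesses $t$ for $\sqrt\kappa$. For each guess, it finds a set of nodes on which the guess is provably adequate (Section 4.2). It then selects those among them that the remaining nodes can hardly influence (Section 4.3). The selected nodes compute their values and halt (Section 4.4). Each step must be safe for every matrix and every guess, and must succeed at almost all nodes when $t\ge\sqrt\kappa$.

### 4.1. A Local Energy Inequality

Lemma 2 controls sums over the whole network, so it says little about a small region. To localize it, define for any $\psi\in\mathbb R^U$

$$
\|y\|_\psi^2=\sum_{v\in U}d_v\psi_v^2y_v^2,\qquad
Q_\psi(y)=\sum_{uv}w_{uv}\min\{\psi_u^2,\psi_v^2\}(y_u-y_v)^2+\sum_{v\in U}g_v\psi_v^2y_v^2,
$$

where $uv$ ranges over the edges inside $U$.

**Lemma 3.** *Let $y=\mathrm{Relax}(U,g,z,t)$. For every $\psi\in\mathbb R^U$ and $\beta\in\{0,1\}$,*

$$
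\max\big\{\tau Q_\psi(y),\ \|y-\beta\mathbf 1\|_\psi^2\big\}\le\|z-\beta\mathbf 1\|_\psi^2+\tau\Big(6\,\psi^{\mathsf T}L\psi+\beta\sum_{v\in U}g_v\psi_v^2\Big).
$$

*Proof.* See the Appendix. ∎

This is an analogue of Caccioppoli's inequality for harmonic functions, but it holds for an unconverged iterate. The algorithm does not know $\psi$, and $\psi$ need not vary slowly. The proof uses the clipping to bound the terms created by the weight.

### 4.2. Certifying a Guess

Let $W$ be the set of nodes that are still running.

**Definition 3.** A set $U\subseteq W$ is *$(t,H)$-certified in $W$* if

- **(C1)** $\|\psi\|_D^2\le2t^2\|\psi\|_M^2$ for all $\psi$ supported on $U$, and
- **(C2)** $\|1_U\psi\|_D^2\le H\|\psi\|_M^2$ for all $\psi$ supported on $W$.

Condition (C1) says that systems in $M_U$ can be solved quickly. Condition (C2) says that the rest of the network cannot shift the values on $U$ without spending energy. If $U$ is certified in $W$ and $W'\subseteq W$, then $U\cap W'$ is certified in $W'$ with the same parameters.

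> **Algorithm 2:** $\mathrm{Certify}(W,t,s)$
>
> **Part One.** Set $N=M_W-D_W/(2t^2)$ and $q=\max\{0,\mathrm{Cheb}(N,D_W\mathbf 1,t,s)\}$, entrywise. Node $v$ passes if $[Nq]_v>0$.
>
> **Part Two.** Set $g_v=d_v-\sum_{u\in W\setminus\{v\}}w_{uv}$ and $y=\mathbf 1$. Repeat $s$ times: $y\leftarrow\mathrm{Relax}(W,g,y,t)$. Node $v$ passes if $y_v\le\frac12$.
>
> **Return** the set $U$ of nodes that pass both parts.

**Analysis of Algorithm 2:** Part One is the classical positive-vector test for M-matrices [14]. Part Two relies on Lemma 3.

**Lemma 4.** *Algorithm 2 takes $O(st)$ rounds, and its output $U$ is always $(t,216st^2)$-certified in $W$. If $t^2\ge\kappa$, then*

$$
\operatorname{vol}(W\setminus U)\le20\,t^4\,4^{-s}\operatorname{vol}(W).
$$

*Proof.* See the Appendix. ∎

### 4.3. Shielding from Uncertified Nodes

A certified node may still depend strongly on uncertified ones. The obvious remedy, in view of the decay bounds of [15], is to keep running all nodes within about $t\log(t/\epsilon)$ hops of $W\setminus U$. This can multiply the number of running nodes by the size of such a neighborhood, which on an expander is exponential in $t$.

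Algorithm 3 instead lets $\mathrm{Relax}$ choose the buffer, one layer at a time. Each layer reduces the influence of $W\setminus U$ by a constant factor, and costs only a constant factor in our bound on the volume.

> **Algorithm 3:** $\mathrm{Shield}(W,U,t,m)$
>
> 1. Set $U_0=U$, $z^0=\mathbf 1$ and $g^0_v=2\sum_{u\in W\setminus U}w_{uv}$.
> 2. **For** $i=0$ to $m-1$:
>    - $\varphi^i=\mathrm{Relax}(U_i,g^i,z^i,t)$
>    - $U_{i+1}=\{v\in U_i:\varphi^i_v>\frac12\}$
>    - for $v\in U_{i+1}$, set $z^{i+1}_v=2\varphi^i_v-1$ and $g^{i+1}_v=2g^i_v+2\sum_{u\in U_i\setminus U_{i+1}}w_{uv}$
> 3. **Return** $S=U_m$.

**Analysis of Algorithm 3:** The algorithm takes $O(mt)$ rounds. The next lemma bounds the influence on $S$, and the one after it bounds the volume left out.

**Lemma 5.** *Let $U$ be $(t,H)$-certified in $W$. If $x$ is supported on $W$ and $[Mx]_v=0$ for all $v\in U$, then*

$$
\|1_Sx\|_D^2\le2t^2(2+4H)\,e^{-m/515}\,\|x\|_M^2 .
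$$

*Proof.* We use nested cutoff functions, as in decay estimates for elliptic equations [16, 17]. Cutoff inequalities on graphs with continuous edges appear in [18]. Here the cutoffs are supplied by the algorithm.

Regard each edge inside $W$ as an interval of length one, and put $k_v=d_v-\sum_{u\in W\setminus\{v\}}w_{uv}\ge0$. For Lipschitz functions $f,h$ on this network of intervals, let

$$
\mathcal E(f,h)=\sum_ew_e\int_ef'h'+\sum_{v\in W}k_vf(v)h(v),\qquad\mathcal E(f)=\mathcal E(f,f).
$$

The energy $\mathcal E(f)$ is at least the squared $M$-norm of the vector of node values of $f$, with equality when $f$ is linear on edges. Let $\mathcal H$ consist of the functions that vanish at all nodes of $W\setminus U$. Extend $x$ linearly along edges. By (C1) and the hypothesis on $x$, every $f\in\mathcal H$ satisfies

$$
\sum_{v\in U}d_vf(v)^2\le2t^2\mathcal E(f),\qquad \mathcal E(x,f)=\sum_{v\in U}f(v)[Mx]_v=0. \tag{2}
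$$

Define a region $\Omega_i$ as follows. It contains the nodes of $U_i$ and the edges between them. On each edge from $v\in U_i$ to $W\setminus U_i$, it also contains a *stub*, which is a segment starting at $v$. A stub has length $\frac12$ when it first appears, and is halved at every later step. Call $w_e/\ell$ the *conductance* of a segment of length $\ell$ on the edge $e$. By induction, $g^i_v$ is the total conductance of the stubs of $\Omega_i$ at $v$.

Extend $\varphi^i$ linearly along the edges and stubs of $\Omega_i$, with value $0$ at the tips of the stubs and outside $\Omega_i$. Put $\chi_i=\min\{1,4\varphi^i\}$. We have $\varphi^i>\frac12$ on $U_{i+1}$. Each stub of $\Omega_{i+1}$ is the near half of a segment on which $\varphi^i$ is linear and non-negative. Hence

$$
\chi_i=1\ \text{ on }\Omega_{i+1},\qquad\chi_i=0\ \text{ outside }\Omega_i .
$$

The rest of the proof consists of two claims.

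**Claim 1.** *Every $f\in\mathcal H$ satisfies $\mathcal E(\chi_if)\le514\,\mathcal E(f)$.*

Let $\psi$ be the vector of values of $f$ on $U_i$. Lemma 3 with $\beta=0$, together with (2), gives

$$
Q_\psi(\varphi^i)\le\frac1\tau\sum_{v\in U_i}d_v\psi_v^2+6\,\mathcal E(f)\le7\,\mathcal E(f).
$$

Consider an edge or stub $I$ of $\Omega_i$, with weight $w$ and conductance $\gamma$, along which $\varphi^i$ changes by $\Delta\in[-1,1]$. Let $v$ be an endpoint of $I$ in $U_i$ at which $|f|$ is smallest, and let $\mathcal E_I=w\int_If'^2$. By Cauchy–Schwarz, $f^2\le2f(v)^2+2\mathcal E_I/\gamma$ on $I$. Therefore

$$
w\int_If^2\,\big((\varphi^i)'\big)^2\le2\gamma\Delta^2f(v)^2+2\mathcal E_I .
$$

Summed over $I$, the right side is at most $2Q_\psi(\varphi^i)+2\mathcal E(f)\le16\,\mathcal E(f)$. Since $0\le\chi_i\le1$ and $|\chi_i'|\le4|(\varphi^i)'|$, the product rule gives $\mathcal E(\chi_if)\le(2+2\cdot16\cdot16)\,\mathcal E(f)$. This proves Claim 1.

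**Claim 2.** *For $0\le i\le m$ there is $f_i\in\mathcal H$ with $f_i=x$ on $\Omega_i$ and $\mathcal E(f_i)\le(1-\frac1{515})^i(2+4H)\|x\|_M^2$.*

Let $f_0$ equal $x$ on $\Omega_0$, fall linearly to zero on the far half of each edge that carries a stub, and vanish elsewhere. On an edge from $v\in U$ to $u\in W\setminus U$, its energy is

$$
\tfrac12w_{uv}(x_u-x_v)^2+\tfrac12w_{uv}(x_u+x_v)^2\le2w_{uv}(x_u-x_v)^2+4w_{uv}x_v^2 .
$$

So $\mathcal E(f_0)\le2\|x\|_M^2+4\|1_Ux\|_D^2$, and (C2) gives the case $i=0$.

Given $f_i$, put $f_{i+1}=f_i-\theta(1-\chi_i)f_i$ with $\theta=1/515$. This function lies in $\mathcal H$ and equals $x$ on $\Omega_{i+1}$. The product $\chi_if_i$ vanishes outside $\Omega_i$, and $f_i=x$ on $\Omega_i$. Hence $\mathcal E(f_i,\chi_if_i)=\mathcal E(x,\chi_if_i)=0$ by (2). Using Claim 1,

$$
\mathcal E(f_{i+1})=(1-\theta)^2\mathcal E(f_i)+\theta^2\mathcal E(\chi_if_i)\le(1-2\theta+515\theta^2)\,\mathcal E(f_i)=(1-\theta)\,\mathcal E(f_i).
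$$

This proves Claim 2. The lemma follows by applying the inequality in (2) to $f_m$, which equals $x$ on $S$. ∎

**Lemma 6.** *For all $U\subseteq W$, the output of Algorithm 3 satisfies $\operatorname{vol}(W\setminus S)\le19\,t^2\,16^m\operatorname{vol}(W\setminus U)$.*

*Proof.* See the Appendix. ∎

### 4.4. The Complete Solver

A node may fail to be certified because the guess is too small, or because it belongs to a rare exceptional set. It cannot tell these cases apart. Algorithm 4 therefore keeps testing the old guesses as it adds new ones. Parallel copies are used in a similar way in the restart scheme of [19].

> **Algorithm 4:** $\mathrm{HaltSolve}(\epsilon)$
>
> **Initialize** $W=V$ and $\tilde x=0$.
>
> **For** stage $j=1,2,\dots$, set $\Lambda_j=j+\lceil\log_2(1/\epsilon)\rceil$ and $m=10^4\Lambda_j$, and run both parts.
>
> **Part One.** For all $t\in\{1,2,4,\dots,2^j\}$ in parallel, compute $K_t=\mathrm{Certify}(W,t,2^j\Lambda_j/t)$.
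>
> **Part Two.** For $t=1,2,4,\dots,2^j$ in turn, perform one *trial*:
>
> 1. Set $U=K_t\cap W$ and $S=\mathrm{Shield}(W,U,t,m)$.
> 2. Update $\tilde x\leftarrow\tilde x+\mathrm{Cheb}(M_U,1_U(b-M\tilde x),t,m)$.
> 3. The nodes of $S$ send their values to their neighbors and **halt**. Set $W\leftarrow W\setminus S$.

**Analysis of Algorithm 4:** Every step uses only the values and set memberships of neighbors. Its duration depends only on $j$, $t$ and $\epsilon$, so the nodes stay synchronized. The guesses form a geometric sequence, so stage $j$ takes $\Theta(2^j\Lambda_j)$ rounds. Its messages hold $O(j)$ numbers. The next two lemmas complete the proof of Theorem 1.

**Lemma 7.** *The halting times of Algorithm 4 satisfy the bounds of Theorem 1. In particular, every node halts.*

*Proof.* Let $t$ be the power of two in $[\sqrt\kappa,2\sqrt\kappa)$. Consider a stage with $2^j\ge t$, and put $s=2^j\Lambda_j/t$. By Lemmas 4 and 6, the nodes still running after the trial with guess $t$ have volume at most $380\,t^6\,16^m4^{-s}\operatorname{vol}(V)$.

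By (1), converting a fraction of the volume into a fraction of the nodes costs at most a factor $\kappa\le t^2$. Since $t\le2^{\Lambda_j}$, at most $2^{c_1\Lambda_j}4^{-s}n$ nodes survive the stage, for an absolute constant $c_1\ge1$. Once $2^j\ge c_1t$, this is at most $2^{-s}n$.

The first stage with $2^j\ge c_1t$ ends after $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds. For any later round $T$, the last completed stage has $2^j\Lambda_j=\Omega(T)$, and hence $s=\Omega(T/\sqrt\kappa)$. This proves the tail bound. Summing over $T$ bounds the average. No node remains once the tail bound drops below one, which bounds the maximum. ∎

**Lemma 8.** *The output of Algorithm 4 is $\epsilon$-close.*

*Proof.* Let $\Pi_W$ be the $M$-orthogonal projection onto the vectors supported on $W$. Split the current error as

$$
x^\star-\tilde x=e+e_{\rm lost},\qquad e=\Pi_W(x^\star-\tilde x).
$$

Initially $e=x^\star$ and $e_{\rm lost}=0$. At the end $W$ is empty, and $e_{\rm lost}$ is the whole error.

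Consider one trial of stage $j$, and write $\Lambda=\Lambda_j$. Decompose $e=\Pi_Ue+x$. Then $x$ satisfies the hypothesis of Lemma 5, and $\Pi_Ue=M_U^{-1}1_U(b-M\tilde x)$. By (C1) and Lemma 1, the update $y$ satisfies $\|\Pi_Ue-y\|_M\le2^{-m}\|\Pi_Ue\|_M$.

Step 2 leaves $e_{\rm lost}$ unchanged and replaces $e$ by the orthogonal sum $e'=x+(\Pi_Ue-y)$. Step 3 replaces $e'$ by $\Pi_{W\setminus S}\,e'$. Neither step increases the $M$-norm, so $\|e\|_M\le\|x^\star\|_M$ throughout.

In step 3, $e_{\rm lost}$ changes by $e'-\Pi_{W\setminus S}\,e'$. The $M$-norm of this vector is the distance from $e'$ to the vectors supported on $W\setminus S$, so it is at most

$$
\|1_Se'\|_M\le\sqrt2\,\big(\|1_Sx\|_D+\|\Pi_Ue-y\|_D\big).
$$

Here $t\le2^\Lambda$, $H=216\cdot2^j\Lambda t\le216\cdot2^{3\Lambda}$ and $\Lambda\ge2$. Hence $2t^2(2+4H)\le2^{11\Lambda}$. Also $e^{-m/515}\le2^{-27\Lambda}$. By Lemma 5 and (C1), the change has norm at most

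$$
\sqrt2\,\big(2^{-8\Lambda}+\sqrt2\,t\,2^{-m}\big)\|x^\star\|_M\le4^{-\Lambda}\|x^\star\|_M\le\epsilon\,4^{-j}\|x^\star\|_M .
$$

Stage $j$ has $j+1$ trials, and $\sum_{j\ge1}(j+1)4^{-j}=7/9<1$. ∎

The solver also adapts to local conditioning, so a badly conditioned region does not delay distant nodes.

**Corollary 1.** *Let $B=\mathbb N_{T+1}(v)$, and let $\kappa_B\le\kappa$ be the condition number of $M_B$. If $T\ge C\sqrt{\kappa_B}\log(|B|\kappa_B/\epsilon)$, then $T_v\le T$.*

*Proof.* The nodes within $T$ hops of $v$ have the same inputs in the systems $(M,b)$ and $(M_B,1_Bb)$. So $v$ behaves identically in both for $T$ rounds. Apply Theorem 1 to the second system. ∎

## 5. Lower Bounds & R-Hop Communication

We now show that the exponential tail in Theorem 1, and with it the term $\sqrt\kappa\log n$, cannot be avoided.

**Theorem 2.** *Let $\kappa\ge100$. Consider any self-terminating solver, possibly randomized, with unbounded messages, unique identifiers, and knowledge of $\mathbb G$ and its edge weights. In each case below there is a system with $b\ne0$, at most $n$ nodes, condition number at most $\kappa$, unit edge weights and maximum degree at most three, which has the stated property.*

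1. *Let $n\ge\kappa$. For every integer $1\le T\le c\sqrt\kappa\log n$, at least a $\frac14e^{-CT/\sqrt\kappa}$ fraction of the nodes satisfy $\Pr[T_v\ge T]\ge\frac23$.*
2. *Let $n\ge2\sqrt\kappa\ln(1/\epsilon)$. At least half of the nodes satisfy $\Pr[T_v\ge c\sqrt\kappa\log(1/\epsilon)]\ge\frac23$. This holds even if all nodes know $M$.*

The second statement adapts the familiar propagation bound (compare [15, 20]) to individual halting times. Both statements follow from one indistinguishability argument.

**Lemma 9.** *Let $M,M'$ be SDDM matrices that differ only in diagonal entries outside $\mathbb N_{T-1}(v)$. Let $b,b'$ vanish on $\mathbb N_{T-1}(v)$, and suppose that $x'=M'^{-1}b'$ satisfies*

$$
|x'_v|>\epsilon\,\|x'\|_{M'}\sqrt{[M'^{-1}]_{vv}} .
$$

*Then $\Pr[T_v\ge T]\ge\frac23$ on the input $(M,b)$.*

*Proof.* By Cauchy–Schwarz, $|y_v|\le\|y\|_{M'}\sqrt{[M'^{-1}]_{vv}}$ for all $y$. So there is $\theta<1$ such that, for every $\rho>0$, an $\epsilon$-close output on $(M',\rho b')$ satisfies $|\tilde x_v-\rho x_v'|\le\theta\rho|x'_v|$. Choose infinitely many $\rho$ for which these intervals are disjoint.

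During the first $T-1$ rounds, the behavior of $v$ has the same distribution on all these inputs and on $(M,b)$. Suppose it halts in that time with probability $p$. Then, for each interval, it halts in that time with an output in the interval with probability at least $p-\frac13$. Disjointness forces $p\le\frac13$. ∎

*Proof of Theorem 2.* (1) Put $\ell=\lfloor\sqrt\kappa/10\rfloor$ and $h=\lfloor\log_2(n/\ell)\rfloor-1$. Then $h\ge\max\{4,\frac12\log_2n\}$. Take a complete binary tree of depth $h$ and replace every edge by a path of $\ell$ edges. Let $M$ be its Laplacian with the rows and columns of the leaves removed. There are at most $\ell2^{h+1}\le n$ nodes.

**Claim 3.** *The condition number of $M$ is at most $96\ell^2\le\kappa$.*

The claim is proved in the Appendix. Write $M=L+X$, where $L$ is the Laplacian of the remaining tree and $X$ is diagonal and supported at depth $h\ell-1$. Take

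$$
b=X\mathbf 1,\qquad M'=L+\delta X,\qquad b'=\delta X\mathbf 1 .
$$

Then $x'=\mathbf 1$ and $\|x'\|_{M'}^2=\delta\operatorname{tr}X$. As $\delta\to0$, we have $\delta M'^{-1}\to\mathbf 1\mathbf 1^{\mathsf T}/\operatorname{tr}X$, so $\|x'\|^2_{M'}[M'^{-1}]_{vv}\to1$. For small $\delta$, Lemma 9 therefore applies to every node of depth at most $h\ell-1-T$.

Let $T\le(h-2)\ell$ and $k=h-\lceil(T+1)/\ell\rceil$, so that $k\ge h-T/\ell-1\ge1$. All nodes of depth at most $k\ell$ qualify. There are at least $\ell2^k$ of them, which is a fraction of at least $\frac142^{-T/\ell}$. Since $\ell=\Theta(\sqrt\kappa)$ and $(h-2)\ell=\Omega(\sqrt\kappa\log n)$, statement 1 follows.

(2) Put $\ell=\sqrt\kappa/3$, and let $M=M'$ be the Laplacian of the $n$-cycle plus $\ell^{-2}I$. Its condition number is at most $1+4\ell^2\le\kappa$. Let $T$ be the largest integer strictly below $\ell\ln(1/\epsilon)$. Then $T=\Omega(\sqrt\kappa\log(1/\epsilon))$ and $n\ge6T$.

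Define $\omega>0$ by $2\cosh\omega=2+\ell^{-2}$, so that $\omega\le1/\ell$. For nodes $u,v$ at distance $T$,

$$
\frac{[M^{-1}]_{uv}}{\sqrt{[M^{-1}]_{uu}[M^{-1}]_{vv}}}=\frac{\cosh(\omega(n/2-T))}{\cosh(\omega n/2)}\ge e^{-\omega T}>\epsilon .
$$

Let $b$ be a coordinate vector. At least half of the nodes $v$ are at distance at least $T$ from its support. Lemma 9 applies to each of them, with $b'$ the coordinate vector of a node $u$ at distance $T$ from $v$. ∎

Both theorems carry over to $R$-hop communication, as considered in [3], when messages are unbounded. One $R$-hop round simulates $R$ ordinary rounds, so node $v$ can halt after $\lceil T_v/R\rceil$ such rounds. Conversely, $k$ such rounds reveal only the inputs within $kR$ hops, so the lower bounds are divided by $R$ as well.

## 6. Discussion & Conclusions

We have shown that an SDDM system can be solved at the accelerated rate with no spectral information and no global aggregation. Chebyshev iteration and the solver of [3] need a bound on $\kappa$, while methods that aggregate [5–8] keep nodes waiting for a time that grows with the diameter. The average halting time of Algorithm 4 is bounded in terms of $\kappa$ and $\epsilon$ alone. By Corollary 1, on networks of polynomial growth, such as meshes of fixed dimension, *every* node halts within $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds.

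For $\kappa\ge100$ and $n\ge\max\{\kappa,2\sqrt\kappa\ln(1/\epsilon)\}$, the worst-case number of rounds is as follows.

| | Average node | Last node |
|---|---|---|
| $\kappa$ given | $\Theta(\sqrt\kappa\log\frac1\epsilon)$ | $\Theta(\sqrt\kappa\log\frac1\epsilon)$ |
| $\kappa$ not given | $\Omega(\sqrt\kappa\log\frac1\epsilon)$ and $O(\sqrt\kappa\log\frac\kappa\epsilon)$ | $\Theta(\sqrt\kappa\log\frac n\epsilon)$ |

The two bounds for the average node match when $\epsilon\le\kappa^{-\Omega(1)}$. We do not know whether the term $\sqrt\kappa\log\kappa$ is needed at lower precision, or whether messages of $O(1)$ numbers suffice for Theorem 1. We have not optimized the constants or analyzed rounding errors.

## References

[1] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35, 2014.

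[2] R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. arXiv:1311.3286.

[3] R. Tutunov, H. Bou Ammar, and A. Jadbabaie. A fast distributed solver for symmetric diagonally dominant linear equations. arXiv:1502.03158.

[4] O. Axelsson. *Iterative Solution Methods*. Cambridge University Press, 1994.

[5] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[6] L. He, A. Bian, and M. Jaggi. COLA: Decentralized linear learning. arXiv:1808.04883.

[7] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. arXiv:2012.15675.

[8] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, and T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151.

[9] A. Korman, J.-S. Sereni, and L. Viennot. Toward more localized local algorithms: removing assumptions concerning global knowledge. *Distributed Computing*, 26, 2013.

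[10] L. Feuilloley. How long it takes for an ordinary node with an ordinary ID to output? *Theoret. Comput. Sci.*, 811, 2020.

[11] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27, 1983.

[12] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 16, 2006.

[13] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[14] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[15] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43, 1984.

[16] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[17] A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.*, 83, 2014.

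[18] M. T. Barlow and R. F. Bass. Stability of parabolic Harnack inequalities. *Trans. Amer. Math. Soc.*, 356, 2004.

[19] J. Renegar and B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. *Found. Comput. Math.*, 22, 2022.

[20] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

## Appendix

### Proof of Lemmas 2 and 3

We treat the two lemmas together.

- For Lemma 2, take $\psi=\mathbf 1$, any $q\in[0,1]^U$, and $B=Q(q)$.
- For Lemma 3, take $q=\beta\mathbf 1$ and $B=6\psi^{\mathsf T}L\psi+\beta\sum_vg_v\psi_v^2$. We may assume $\psi\ge0$, since replacing $\psi$ by $|\psi|$ does not increase $\psi^{\mathsf T}L\psi$ and changes no other term.

For an edge $e=uv$ inside $U$, write $\nabla_ey=y_u-y_v$ and $\mu_e=\min\{\psi_u^2,\psi_v^2\}$. Split $Q_\psi=F+G$, where

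$$
F(y)=\sum_ew_e\mu_e(\nabla_ey)^2,\qquad G(y)=\sum_vg_v\psi_v^2y_v^2 .
$$

Fix a step $k$ and put $p=p_k$. The function

$$
h(y)=F(y)-F(y-p)=2\sum_ew_e\mu_e\nabla_ep\,\nabla_ey-F(p)
$$

is affine and satisfies $h\le F$.

*Step 1.* The number $[z_k]_v$ minimizes

$$
a_k\big(2[Lp]_v\,\xi+g_v\xi^2\big)+d_v(\xi-[z_{k-1}]_v)^2
$$

over $\xi\in[0,1]$. By strong convexity, the value at $q_v$ exceeds the minimum by at least $d_v(q_v-[z_k]_v)^2$. This holds at each node separately, so we may multiply by $\psi_v^2$ and sum:

$$
a_k\big(J+G(z_k)-G(q)\big)\le\|z_{k-1}-q\|_\psi^2-\|z_k-q\|_\psi^2-\|z_k-z_{k-1}\|_\psi^2, \tag{3}
$$

where $J=2\sum_v\psi_v^2[Lp]_v[z_k-q]_v$.

*Step 2.* We show that

$$
J-G(q)\ge h(z_k)-B. \tag{4}
$$

For Lemma 2, this follows from $J=h(z_k)-h(q)\ge h(z_k)-F(q)$.

For Lemma 3, put $\zeta=z_k-\beta\mathbf 1$, so that $J=2\sum_ew_e\nabla_ep\,\nabla_e(\psi^2\zeta)$. Orient each edge $e=uv$ so that $\psi_u\ge\psi_v$. Then

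$$
\nabla_e(\psi^2\zeta)=\mu_e\nabla_ez_k+\big(2\sqrt{\mu_e}\,\nabla_e\psi+(\nabla_e\psi)^2\big)\zeta_u .
$$

Because of the clipping, all iterates lie in $[0,1]^U$. Hence $|\zeta_u|\le1$ and $|\nabla_ep|\le1$, and

$$
\begin{aligned}
2\nabla_ep\,\nabla_e(\psi^2\zeta)&\ge2\mu_e\nabla_ep\,\nabla_ez_k-4\sqrt{\mu_e}\,|\nabla_ep|\,\nabla_e\psi-2(\nabla_e\psi)^2\\
&\ge2\mu_e\nabla_ep\,\nabla_ez_k-\mu_e(\nabla_ep)^2-6(\nabla_e\psi)^2 .
\end{aligned}
$$

Summing with weights $w_e$ gives $J\ge h(z_k)-6\psi^{\mathsf T}L\psi$. Since $G(q)=\beta\sum_vg_v\psi_v^2$, this is (4).

*Step 3.* We have $y_k-p=(a_k/\sigma_k)(z_k-z_{k-1})$ and $a_k^2/\sigma_k\le\frac12$. Diagonal dominance gives $F(y)\le2\|y\|_\psi^2$ for all $y$. Therefore

$$
\sigma_kF(y_k)=\sigma_kh(y_k)+\sigma_kF(y_k-p)\le\sigma_{k-1}F(y_{k-1})+a_kh(z_k)+\|z_k-z_{k-1}\|_\psi^2 .
$$

By convexity, $\sigma_kG(y_k)\le\sigma_{k-1}G(y_{k-1})+a_kG(z_k)$. Adding these two bounds and using (3) and (4),

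$$
\sigma_kQ_\psi(y_k)+\|z_k-q\|_\psi^2\le\sigma_{k-1}Q_\psi(y_{k-1})+\|z_{k-1}-q\|_\psi^2+a_kB .
$$

As $\sigma_0=0$, the left side is at most $\|z-q\|_\psi^2+\tau B$ for every $k\le8t$. This bounds $\tau Q_\psi(y_{8t})$. It also bounds $\|y_{8t}-q\|_\psi^2$, because $y_{8t}$ is a convex combination of $z_1,\dots,z_{8t}$. ∎

### Proof of Lemma 4

The round count is immediate.

*Condition (C1).* Since $q\ge0$ and $N$ has non-positive off-diagonal entries, $[Nq]_v>0$ forces $q_v>0$. For $v\in U$, it also gives $\sum_{u\in U}N_{vu}q_u>0$. So the symmetric matrix $(q_uN_{uv}q_v)_{u,v\in U}$ has non-positive off-diagonal entries and positive row sums, and is positive definite. Hence $N_U\succ0$, which gives (C1).

*Condition (C2).* In Part Two, $Q(\psi)=\|\psi\|_M^2$ for every $\psi$ supported on $W$. By Lemma 3 with $\beta=1$, each call to $\mathrm{Relax}$ increases $\|y-\mathbf 1\|_\psi^2$ by at most $6\tau\|\psi\|_M^2$. This quantity starts at zero, so it ends at most $54st^2\|\psi\|_M^2$. On $U$ we have $(1-y_v)^2\ge\frac14$, which gives (C2) with $H=216st^2$.

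*The volume bound.* Suppose $t^2\ge\kappa$. By (1), $D_W/(2t^2)\preceq N\preceq2D_W$. Thus $N$ is a nonsingular M-matrix, and its inverse is entrywise non-negative [14]. The vector $q^\star=N^{-1}D_W\mathbf 1$ satisfies $q^\star\ge0$ and $\|q^\star\|_D^2\le4t^4\operatorname{vol}(W)$.

Taking a positive part does not increase the distance to $q^\star$. So Lemma 1 gives $\|q-q^\star\|_D^2\le4t^44^{-s}\operatorname{vol}(W)$. A node that fails Part One has $[N(q^\star-q)]_v\ge d_v$. The volume of such nodes is therefore at most

$$
\|D^{-1}N(q^\star-q)\|_D^2\le4\|q^\star-q\|_D^2\le16\,t^44^{-s}\operatorname{vol}(W).
$$

In Part Two, apply Lemma 2 with the comparison vector $0$. A call with input $z$ and output $y$ satisfies $\|y\|_D^2\le t^2Q(y)\le\|z\|_D^2/8$. So the nodes that fail Part Two have volume at most $4\cdot8^{-s}\operatorname{vol}(W)$. Adding the two bounds proves the lemma. ∎

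### Proof of Lemma 6

Let $Q_i$ be the form $Q$ defined by $U_i$ and $g^i$. With norms taken over $U_i$, put

$$
\Phi_i=\operatorname{vol}(W\setminus U_i)+\|\mathbf 1-z^i\|_D^2+\tau Q_i(z^i).
$$

Since $Q_0(\mathbf 1)=\sum_vg_v^0\le2\operatorname{vol}(W\setminus U)$, we have $\Phi_0\le19t^2\operatorname{vol}(W\setminus U)$. It suffices to show that $\Phi_{i+1}\le16\,\Phi_i$.

Lemma 2 with $q=z^i$ gives $Q_i(\varphi^i)\le Q_i(z^i)$ and $\|\varphi^i-z^i\|_D^2\le\tau Q_i(z^i)$. A removed node has $2(1-\varphi^i_v)\ge1$, and a surviving node has $1-z_v^{i+1}=2(1-\varphi_v^i)$. Hence

$$
\operatorname{vol}(U_i\setminus U_{i+1})+\|\mathbf 1-z^{i+1}\|_D^2\le4\|\mathbf 1-\varphi^i\|_D^2\le8\|\mathbf 1-z^i\|_D^2+8\tau Q_i(z^i).
$$

Next, compare $Q_{i+1}(z^{i+1})$ with $Q_i(\varphi^i)$ term by term.

- The term of an edge inside $U_{i+1}$ is multiplied by $4$.
- For $v\in U_{i+1}$, we have $2g_v^i(2\varphi_v^i-1)^2\le2g_v^i(\varphi_v^i)^2$.
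- For $v\in U_{i+1}$ and $u\in U_i\setminus U_{i+1}$, we have $\varphi^i_u\le\frac12<\varphi^i_v$. So $2w_{uv}(2\varphi_v^i-1)^2\le8w_{uv}(\varphi_v^i-\varphi_u^i)^2$.

Thus $Q_{i+1}(z^{i+1})\le8Q_i(\varphi^i)\le8Q_i(z^i)$. Together with the previous display, this gives $\Phi_{i+1}\le16\,\Phi_i$. ∎

### Proof of Claim 3

Extend $x$ by zero at the leaves. Say that a node at depth $r$ has *generation* $\lceil r/\ell\rceil$, and give each edge the generation of its lower endpoint.

From a node $v$, descend to a leaf, choosing uniformly at every branching. The path uses at most $\ell$ edges of each generation. If an edge $e$ below $v$ is $j=j(v,e)$ generations later than $v$, it is used with probability $2^{-j}$. The differences of $x$ along the path sum to $x_v$. Apply Cauchy–Schwarz with weights $2^{-j/2}$, whose sum over $j\ge0$ is less than $4$, and take expectations:

$$
x_v^2\le4\ell\sum_{e\text{ below }v}2^{-j(v,e)/2}(\nabla_ex)^2 .
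$$

Each edge lies below at most $\ell$ nodes of each generation. Summing over $v$ gives $\|x\|^2\le16\ell^2\,x^{\mathsf T}Mx$. Since all degrees are at most three, $\lambda_{\max}(M)\le6$. The condition number is therefore at most $96\ell^2$. ∎
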